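# Survey-weighted AUC and rank correlations are asymptotically normal whenever survey-weighted means are

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) is often estimated from complex surveys through weighted rank statistics. Dey & Zipunnikov (2019) derived asymptotic normality of the weighted Spearman and Quadrant correlations. They assumed an i.i.d. population, comparable weights, design moment bounds up to order four, and a central limit theorem for weighted means. We prove that the last assumption suffices by itself, and is needed only for bounded variables. The population, the design, the nonnegative weights and the rate of convergence are otherwise arbitrary. We give explicit influence functions and cover prevalence one half. We also show that i) the result extends to general linear rank statistics, ii) root-$n$ consistency of bounded means alone gives the AUC a linearization error $O_p(n^{-1}\log n)$, and iii) this order is sharp. The theorems hold for designs under which the weighted distribution function has no functional limit.

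## 1. Introduction

Health surveys are a common source of evidence on how well a continuous marker separates cases from controls. Their participants are selected with unequal probabilities and are not independent. Limit theory for such samples is most complete for weighted means, whereas the AUC and the rank correlations depend on the whole weighted distribution function.

The usual way to close this gap is to prove a functional central limit theorem and apply the functional delta method. Lumley & Scott (2013) did so for two-sample rank tests. Theorem 1 of Dey & Zipunnikov (2019) does so for Spearman and Quadrant correlations, and its proof for the latter excludes prevalence one half. It rests on the functional limit theorem of Wang (2012). Boistard et al. (2017) noted that Wang's tightness argument appears incomplete, and proved a version with conditions on inclusion correlations up to order four. Han & Wellner (2021) studied general function classes with inclusion probabilities bounded away from zero. A recent comment on that paper (arXiv:2612.07735) gives a design with finite-dimensional convergence but no tightness. Dey & Chaudhuri (2024) obtained functional limits for several specific families of designs. For the AUC itself, Iparragirre et al. (2026) assessed replicate-weight inference by simulation.

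We show that rank statistics need no functional limit theorem. If the weighted mean of each fixed bounded variable is asymptotically normal, then so are the four rank statistics of Dey & Zipunnikov. No moment or uniformity condition is added. To our knowledge this implication is new. It cannot be obtained from the functional limit theorems above, because it covers designs under which the normalized Kolmogorov distance diverges.

The proof draws on classical tools. Lemma 2 combines uniform boundedness with the factorization arguments of Nikishin (1970) and Maurey (1974) and the little Grothendieck theorem; see Pisier (2012). Lemma 3 adapts the category proof of the Vitali–Hahn–Saks theorem (Saks, 1933) to convergence in distribution. We write rank statistics as integrals of a curve, following Pyke & Shorack (1968), and use monotonicity in place of tightness, as Ghosh (1971) did for quantiles. The dyadic decomposition in Theorem 3 is that of Rademacher and Menshov.

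Section 2 defines the statistics and Section 3 states the main results. Section 4 applies them to the latent $R^2$, to survey designs and to replicate weights. Section 5 establishes sharpness and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. AUC and Rank Statistics

Let $Z=(Y,X)$ have law $P$, where $Y$ is binary with prevalence $p\in(0,1)$ and $X$ has distribution function $F$. Ties are allowed unless stated otherwise. We write $Pf=\int f\,dP$ and use $y,x$ for the coordinate functions. With $(Y',X')$ an independent copy, the Kendall, Wilcoxon, Spearman and Quadrant parameters are

$$
\begin{aligned}
r_K&=E\{\operatorname{sgn}(Y-Y')\operatorname{sgn}(X-X')\}, & W&=r_K/\{4p(1-p)\},\\
r_S&=12E\{F_Y(Y)F(X)\}-3, & r_Q&=E\operatorname{sgn}\{(Y-M_Y)(X-M_X)\}.
\end{aligned}
$$

Here $F_Y(y)=1-p+py$, $M_Y=1(p>1/2)$, and $M_X$ is any median of $X$. The AUC, with half credit for ties, is $A=1/2+|W|$.

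**Definition 1.** A *weighted sample* is a random probability measure $\hat P=\hat P_n=\sum_i\omega_i\delta_{Z_i}$ with finite support. A hat on any quantity means that it is computed from $\hat P$ instead of $P$.

When the $\omega_i$ are proportional to inverse inclusion probabilities, $\hat r_S$ and $\hat r_Q$ are the estimators of Dey & Zipunnikov, and $\hat A$ is the product-weighted AUC. The definition also allows weights that depend on the whole sample, such as raked or trimmed weights.

To treat ties and weights together, let $V$ be an independent uniform variable on $(0,1)$ and put $U=F(X-)+V\{F(X)-F(X-)\}$. Then $U$ is uniform (Rüschendorf, 2009). For $0\le t\le1$ define

$$
g_t(x)=\Pr[F(x-)+V\{F(x)-F(x-)\}\le t].
$$

This function is nondecreasing in $t$, and

$$
Pg_t=t,\qquad P|g_t-g_s|=|t-s|,\qquad P|g_t-t|\le2t(1-t). \tag{1}
$$

**Definition 2.** The *rank curve* is $C(t)=P(yg_t)=\Pr(Y=1,U\le t)$. The *linear rank statistic* with integrable score $\varphi$ is $T_\varphi=\int_0^1\varphi\,dC$.

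Both $C$ and $\hat C$ are nondecreasing and 1-Lipschitz. The estimator $\hat T_\varphi$ scores each case by the average of $\varphi$ over its interval of weighted ranks.

Call $g:\mathbb R\to[0,1]$ a *threshold function* if $g(x')>0$ implies $g(x)=1$ for all $x<x'$.

**Lemma 1.** *Each $g_t$ is a threshold function. Every threshold function $g$ satisfies $\hat C(\hat Pg)=\hat P(yg)$.*

The proof is in Appendix A.1.

## 3. From Weighted Means to Rank Statistics

### 3.1. Introduction to the assumptions

Fix constants $a_n\ge2$ tending to infinity, and set

$$
\mu_nf=a_n(\hat Pf-Pf).
$$

Typically $a_n=\sqrt n$. Probability statements refer jointly to the population, the sample and the weights. We use the following assumptions, each of which concerns one fixed variable at a time.

**Assumption (CLT).** For every bounded Borel $f$, $\mu_nf$ converges in distribution to $\mathcal N\{0,\sigma^2(f)\}$ for some $\sigma^2(f)\ge0$.

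**Assumption (B$_\infty$).** For every bounded Borel $f$, $\mu_nf=O_p(1)$.

**Assumption (B$_q$), $2\le q<\infty$.** For every $f\in L^q(P)$, $\mu_nf=O_p(1)$. Also, each $P$-null set almost surely has $\hat P$-measure zero.

Each of (CLT) and (B$_q$) implies (B$_\infty$). For a Borel map $f$ into a separable real Hilbert space, let $\|f\|_q$ be the $L^q(P)$ norm of $|f|$, and let $\|f\|_\infty=\sup|f|$. The next two lemmas show that the assumptions already contain some uniformity.

**Lemma 2.** *Assume (B$_q$) with $2\le q\le\infty$. For every $\epsilon>0$ there is $M$ such that*

$$
\Pr(|\mu_nf|>M\|f\|_q)\le\epsilon
$$

*for all $n$ and all Hilbert-valued $f$ with $\|f\|_q<\infty$.*

**Lemma 3.** *Assume (CLT), or (B$_q$) with $q<\infty$. If $f_n$ are nonrandom real functions with $|f_n|\le1$ and $P|f_n|\to0$, then $\mu_nf_n=o_p(1)$.*

Appendix A.2 proves both lemmas.

Weak limits of centred normal laws are centred normal. Hence, under (B$_q$) with $q<\infty$, Lemma 2 shows that the $f$ for which $\mu_nf$ has a centred normal limit form a closed subset of $L^q(P)$. In that case (CLT) needs checking only for step functions, and then extends to all of $L^q(P)$.

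### 3.2. Asymptotic normality of the four rank statistics

Define the bounded functions $\psi_p=y$ and

$$
\begin{aligned}
\psi_K&=2E\{\operatorname{sgn}(y-Y)\operatorname{sgn}(x-X)\},\\
\psi_W&=\{\psi_K-4W(1-2p)y\}/\{4p(1-p)\},\\
\psi_S&=12\big[F_Y(y)F(x)+E\{F_Y(Y)1(X\ge x)\}-yE\{(1-Y)F(X)\}\big],\\
\psi_Q&=\{y-C'(1/2)\}\{1-2g_{1/2}(x)\}.
\end{aligned}
$$

**Theorem 1.** *Assume (CLT). For every $P$ with $0<p<1$ and each $\theta\in\{p,r_K,W,r_S\}$,*

$$
a_n(\hat\theta-\theta)=\mu_n\psi_\theta+o_p(1). \tag{2}
$$

*The same holds for $\theta=r_Q$ if $F$ is continuous and $C$ is differentiable at $1/2$. Consequently these normalized errors are jointly asymptotically normal, with mean zero and variances $\sigma^2(\psi_\theta)$.*

*Expansion (2) also holds when (CLT) is replaced by (B$_q$) for some $q<\infty$.*

The proof is in Appendix A.5.

The conditions for $r_Q$ hold under the Gaussian copula model; see Section 4.1. Differentiability cannot be omitted even for i.i.d. samples. If $F$ is continuous and $Y=1(X>M_X)$, then $\hat r_Q=1/2-|\hat p-1/2|+O(1/n)$, which has no normal limit.

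### 3.3. General scores and the size of the remainder

Let $\varphi$ be right-continuous and of locally bounded variation on $(0,1)$. Write $\nu=|d\varphi|$ for its variation measure, and read $1/\infty$ as zero.

**Theorem 2.** *Assume (CLT) and put $q=\infty$, or assume (B$_q$) with $q<\infty$. Suppose that $C$ is differentiable $\nu$-almost everywhere and*

$$
\int\{t(1-t)\}^{1/q}\,d\nu(t)<\infty. \tag{3}
$$

*Then $a_n(\hat T_\varphi-T_\varphi)=\mu_n\psi_\varphi+o_p(1)$, where*

$$
\psi_\varphi=y\int_0^1\varphi(t)\,dt+\int\{y-C'(t)\}\{t-g_t(x)\}\,d\varphi(t).
$$

*If (CLT) holds, the limit is centred normal.*

Appendix A.3 contains the proof. Since $C$ is Lipschitz, an absolutely continuous score requires nothing of $P$. Normal scores satisfy (3) for every finite $q$. For $q=2$, (3) is the condition that Hoeffding (1973) used for independent observations. Beare & Kaji (2026) study the related $L^1$ convergence of the P-P process under i.i.d. sampling.

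For the AUC, the weakest assumption already gives a nearly quadratic remainder.

**Theorem 3.** *Assume only (B$_\infty$). For $\theta\in\{r_K,W,r_S\}$,*

$$
\hat\theta-\theta-(\hat P-P)\psi_\theta=O_p(a_n^{-2}\log a_n).
$$

*If $Y$ is an arbitrary real variable instead of a binary one, the bound holds for $r_K$ with $\log^2a_n$ in place of $\log a_n$.*

Appendix A.4 contains the proof.

## 4. Applications

### 4.1. AUC and latent $R^2$ under the Gaussian copula

In the model of Fan et al. (2017), $Y=1(L_Y>\Delta)$ and $F(X)=\Phi(L_X)$, where $(L_Y,L_X)$ is standard bivariate normal with correlation $r\in(-1,1)$. Here $F$ is continuous and

$$
C'(t)=\Phi\big[\{r\Phi^{-1}(t)-\Delta\}/\sqrt{1-r^2}\big],
$$

so Theorem 1 applies at every prevalence. Put $B(p,r)=\Phi_2\{\Phi^{-1}(p),0;r\}$, where $\Phi_2$ is the standard bivariate normal distribution function. Then $\Pr(Y=1,X>M_X)=B(p,r)$ and $\Pr(Y=1,X>X')=B(p,r/\sqrt2)$. This gives the bridging relations

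$$
r_K=4B(p,r/\sqrt2)-2p,\qquad r_S=3-6p+12pB(p,r/\sqrt2),\qquad r_Q=2B(p,r)-p.
$$

The first is due to Fan et al. The other two are Lemma 1 of Dey & Zipunnikov, with the factor $p$ in their Spearman formula corrected to $1-p$.

The function $B$ is smooth, and $\partial B/\partial r$ is a positive normal density. The implicit function theorem and the ordinary delta method therefore give the following result.

**Corollary 1.** *Under this model and (CLT), the three estimators of $r$ obtained by inverting the bridging relations are jointly asymptotically normal at rate $a_n$. If $r\ne0$, so are the resulting estimators of $A$ and of $R_l^2=r^2$.*

### 4.2. Complex survey designs

Suppose the population $Z_1,\dots,Z_N$ is i.i.d. from $P$, with empirical law $P_N$. Let the sample $s$ have nonrandom expected size $n\to\infty$ and inclusion probabilities $\pi_i>0$. Put

$$
H_nf=N^{-1}\sum_{i\in s}f(Z_i)/\pi_i,\qquad \hat Pf=H_nf/H_n1,\qquad a_n=\sqrt n.
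$$

If $s$ is empty, take $\hat P=\delta_{Z_1}$.

**Corollary 2.**

*(a) Let $2\le q<\infty$. If $H_nf$ has design variance $O_p(1/n)$ for every $f\in L^q(P)$, then (B$_q$) holds, and with it the expansions in Theorems 1–3.*

*(b) Suppose $n/N\to\lambda$. Suppose also that, for each bounded $f$, the design law of $\sqrt n(H_n-P_N)f$ converges in probability to $\mathcal N\{0,\tau^2(f)\}$ with $\tau^2(f)$ nonrandom. Then (CLT) holds with $\sigma^2(f)=\tau^2(f-Pf)+\lambda\operatorname{var}_Pf$.*

Part (a) uses only Assumptions A1 and A2(ii) of Dey & Zipunnikov. Part (b) uses A1, the normal approximation in A3, and the existence of limiting variances, which their statement presupposes. Neither part uses their weight bounds A2(i) or their fourth-order Assumption A4.

Likewise, conditions (C1) and (C2) of Boistard et al. bound $N\pi_i/n$ above and below and require pairwise inclusion covariances to be $O(n/N^2)$. They give the variance bound in (a) with $q=2$. Thus their third- and fourth-order conditions are unnecessary for these statistics.

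### 4.3. Replicate weights

Let $\hat P^*$ be the weighted sample formed with nonnegative bootstrap weights, and let $\hat\theta^*$ be computed from it.

**Corollary 3.** *Assume (CLT). Suppose that, for each bounded $f$, the conditional law of $a_n(\hat P^*-\hat P)f$ given the sample converges in probability to $\mathcal N\{0,\sigma^2(f)\}$. Then, for each $\theta$ covered by Theorem 1, the conditional law of $a_n(\hat\theta^*-\hat\theta)$ converges in probability to $\mathcal N\{0,\sigma^2(\psi_\theta)\}$.*

Thus a survey bootstrap that is consistent for bounded means is consistent for these rank statistics. Appendix A.6 proves Corollaries 2 and 3.

## 5. A Design Without a Functional Limit

Let $P$ make $Y$ and $X$ independent, with $p=1/2$ and $X$ uniform on $(0,1)$. This is the Gaussian copula model with $r=0$.

**Theorem 4.** *Let $0<\epsilon_n\le1$ with $\epsilon_n\to0$. There is a design on an i.i.d. population of size $2n$, with all inclusion probabilities equal to $1/2$, that satisfies (B$_2$) and (CLT) with $a_n=\sqrt n$ and $\sigma^2(f)=\operatorname{var}_Pf$. Under this design,*

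$$
\sqrt n\sup_x|\hat F(x)-F(x)|\ge\frac{\epsilon_n\log n}{32\pi}-O_p(1), \tag{4}
$$

$$
n\{\hat\theta-\theta-(\hat P-P)\psi_\theta\}=c_\theta\frac{\epsilon_n^2\log n}{16\pi}+O_p(1), \tag{5}
$$

*where $c_\theta=1$ for $r_K$ and $W$, and $c_\theta=3/2$ for $r_S$.*

The construction is in Appendix A.7. Its logarithm is the familiar one from conjugate Fourier series and triangular truncation (Kwapień & Pełczyński, 1970).

If $\epsilon_n\log n\to\infty$, then (4) rules out a functional limit, although Theorems 1–3 apply. Since $\epsilon_n$ may decrease arbitrarily slowly, (5) shows that the factor $\log n$ in the first part of Theorem 3 cannot be replaced by any $o(\log n)$ sequence, even under (CLT) and (B$_2$) together.

## 6. Discussion

A central limit theorem for bounded weighted means carries over to the rank statistics used to estimate the AUC and the latent $R^2$. Bootstrap consistency carries over in the same way. For a new design or weighting method, it is therefore enough to study means.

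The results have limitations. The weights must be nonnegative, which excludes some linearly calibrated weights. The predictor is fixed in advance, so an index fitted on the same sample is not covered. We give no remainder rate for the Quadrant correlation. Finally, Theorem 4 shows that simultaneous confidence bands for $F$ need more than our assumptions.

## Appendix: Technical details and proofs

### A.1. Proof of Lemma 1

If $x<x'$ and $g_t(x')>0$, then $F(x)\le F(x'-)\le t$, so $g_t(x)=1$. Thus $g_t$ is a threshold function, and so is $\hat g_t$.

Any two threshold functions $g,h$ are pointwise ordered. Otherwise, after possibly swapping them, there are $x<x'$ with $g(x)>h(x)$ and $g(x')<h(x')$. The second inequality forces $h(x)=1$, contradicting the first.

Take $t=\hat Pg$. Then $g$ and $\hat g_t$ are ordered and have the same $\hat P$-integral. They agree $\hat P$-almost everywhere, so $\hat P(yg)=\hat C(t)$. ∎

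### A.2. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.**

*Step 1: real functions.* Work in $L^q(P)$, or in the Banach space of bounded Borel functions if $q=\infty$. If $f_k\to f$ in this space, then $\mu_nf_k\to\mu_nf$ almost surely along a subsequence. For finite $q$, this uses the null-set condition and the finite support of $\hat P$. By Fatou's lemma, the sets

$$
\{f:\sup_n\Pr(|\mu_nf|>M)\le\epsilon/2\},\qquad M=1,2,\dots,
$$

are closed. They cover the space, so by Baire's theorem one contains a ball. Taking differences of elements of this ball and rescaling proves the lemma for real $f$.

By monotone convergence, it remains to treat $f=(f_1,\dots,f_k)$ with $\|f\|_q\le1$, with constants free of $k$. Let $\gamma_1,\dots,\gamma_k$ be independent standard normal variables, independent of the sample, and put $f_\gamma=\sum_l\gamma_lf_l$. Given the sample, $\mu_nf_\gamma$ has the law of $\gamma_1|\mu_nf|$.

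*Step 2: finite $q$.* We have $E_\gamma\|f_\gamma\|_q^q\le E|\gamma_1|^q$. By Step 1 applied conditionally on $\gamma$, the variables $\mu_nf_\gamma$ are bounded in probability uniformly in $n$ and $f$. The result follows from

$$
\Pr(|\gamma_1|>1)\Pr(|\mu_nf|>M)\le\Pr(|\mu_nf_\gamma|>M).
$$

*Step 3: $q=\infty$, removing an exceptional event.* Choose $M$ from Step 1, fix $n$, and write $G=\mu_n/M$. Then $\Pr(|Gh|>1)\le\epsilon$ for every real $h$ with $|h|\le1$.

Call an event $E$ *bad* if $\Pr(E)>0$ and some real $h$ with $\|h\|_\infty\le\Pr(E)$ has $|Gh|>1$ on $E$. Take a maximal disjoint family of bad events $E_j$, with corresponding functions $h_j$. The family is countable.

For independent random signs $s_j$, the function $h=\sum_js_jh_j$ satisfies $|h|\le1$. At each point of $E_j$, and for any values of the other signs, at least one value of $s_j$ gives $|Gh|>1$. Averaging over the signs gives $\Pr(\bigcup_jE_j)\le2\epsilon$.

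Let $\Omega_0$ be the complement of this union. If $|h|\le1$ and $\Omega_0\cap\{|Gh|>t\}$ had probability at least $1/t$, the function $h/t$ would make this event bad. Maximality excludes this. Integrating the tail bound and rescaling gives, for all bounded real $h$,

$$
E(1_{\Omega_0}|Gh|^{1/2})\le2\|h\|_\infty^{1/2}. \tag{6}
$$

*Step 4: $q=\infty$, vector functions.* Let $\beta$ be the supremum of $E(1_{\Omega_0}|Gf|^{1/2})$ over all Hilbert-valued $f$ with $\|f\|_\infty\le1$. It is finite because $|Gf|\le2a_n/M$. By monotone convergence it equals the supremum over finite-dimensional $f$.

For such an $f$, write $f_\gamma=f_\gamma'+f_\gamma''$, where $f_\gamma''=f_\gamma1(|f_\gamma|>\ell)$. Then $|f_\gamma'|\le\ell$, and at every point $z$,

$$
E_\gamma f_\gamma''(z)^2\le E_\gamma f_\gamma(z)^4/\ell^2\le3/\ell^2.
$$

Thus $f''$ is a map into the Hilbert space $L^2(\gamma)$ with $\|f''\|_\infty\le\sqrt3/\ell$. Fubini's theorem gives $E_\gamma(Gf_\gamma'')^2=|Gf''|^2$. With $c=E|\gamma_1|^{1/2}$, inequality (6) and Jensen's inequality now give

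$$
cE(1_{\Omega_0}|Gf|^{1/2})=EE_\gamma(1_{\Omega_0}|Gf_\gamma|^{1/2})\le2\ell^{1/2}+\beta(\sqrt3/\ell)^{1/2}.
$$

Choose $\ell=4\sqrt3/c^2$ and take the supremum over $f$. This yields $\beta\le4\ell^{1/2}/c$, an absolute constant. Hence

$$
\Pr(|\mu_nf|>Mt)\le2\epsilon+(4\ell^{1/2}/c)\,t^{-1/2}
$$

for all $n$ and all $f$ with $\|f\|_\infty\le1$. Since $\epsilon$ and $t$ are arbitrary, the lemma follows. ∎

**Proof of Lemma 3.** Under (B$_q$) with finite $q$, we have $\|f_n\|_q\to0$, and Lemma 2 applies.

Now assume (CLT), and define the finite measure $\Lambda=P+\sum_n2^{-n}E\hat P_n$. By the Lebesgue decomposition, there is a $P$-null set $A_0$ outside which $\Lambda$ is absolutely continuous with respect to $P$. The nonnegative variables $\mu_n1_{A_0}$ have a centred normal limit, which must be zero. Since $|\mu_n(f_n1_{A_0})|\le\mu_n1_{A_0}$, we may assume $f_n=0$ on $A_0$. Then $\Lambda|f_n|\to0$.

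Let $\mathcal B=\{f:|f|\le1\}$, a complete metric space under the $L^1(\Lambda)$ distance. Let $\mathcal L_nf$ be the law of $\mu_nf$, and let $d$ be the Lévy metric. Since $E|\mu_nf|\le a_n2^n\Lambda|f|$, each $\mathcal L_n$ is continuous on $\mathcal B$. The sets

$$
\mathcal B_{jk}=\{f\in\mathcal B:d(\mathcal L_nf,\mathcal L_mf)\le1/j\text{ for all }n,m\ge k\}
$$

are therefore closed. For each $j$ they cover $\mathcal B$, by (CLT). By Baire's theorem, each set $\bigcup_k\operatorname{int}\mathcal B_{jk}$ is open and dense, and some $f_0$ lies in all of these sets.

Suppose $h_n\to f_0$ in $\mathcal B$. Given $j$, choose $k$ with $f_0\in\operatorname{int}\mathcal B_{jk}$. For large $n$,

$$
d(\mathcal L_nh_n,\mathcal L_nf_0)\le2/j+d(\mathcal L_kh_n,\mathcal L_kf_0),
$$

and the last term tends to zero. Hence $\mu_nh_n$ converges in law to $\mathcal N\{0,\sigma^2(f_0)\}$.

Apply this to $h_n=(1-|f_n|)f_0$ and to $h_n\pm f_n$. All three sequences lie in $\mathcal B$ and tend to $f_0$. So $(\mu_nh_n,\mu_nf_n)$ is tight. For any subsequential limit $(\xi,\eta)$, the variables $\xi$, $\xi+\eta$ and $\xi-\eta$ have the same normal law. Therefore

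$$
2E\eta^2=E(\xi+\eta)^2+E(\xi-\eta)^2-2E\xi^2=0.
$$

This proves $\mu_nf_n=o_p(1)$. ∎

### A.3. Proof of Theorem 2

At each $t\in(0,1)$ where $C$ is differentiable, put

$$
\rho_n(t)=a_n\{\hat C(t)-C(t)\}-\mu_n(yg_t)+C'(t)\mu_ng_t.
$$

*Step 1: a fixed $t$.* Lemma 1 applied to $g_s$ gives

$$
\hat C(s+\mu_ng_s/a_n)=C(s)+\mu_n(yg_s)/a_n.
$$

Fix a real $u$ and take $s=t+u/a_n$ for large $n$. Since $\hat C$ is nondecreasing and 1-Lipschitz, there is a random $\kappa\in[0,1]$ with

$$
a_n\{\hat C(t)-C(t)\}=a_n\{C(s)-C(t)\}+\mu_n(yg_s)-\kappa(u+\mu_ng_s).
$$

For $u=0$ this reads $\rho_n(t)=\{C'(t)-\kappa\}\mu_ng_t$, so for every $n$,

$$
|\rho_n(t)|\le|\mu_ng_t|. \tag{7}
$$

For general $u$, (1) and Lemma 3 let us replace $g_s$ by $g_t$ at a cost of $o_p(1)$. Also $a_n\{C(s)-C(t)\}\to C'(t)u$. Hence

$$
|\rho_n(t)|\le|u+\mu_ng_t|+o_p(1).
$$

This holds simultaneously for all $u$ in any fixed finite grid. Since $\mu_ng_t=O_p(1)$, a sufficiently wide and fine grid makes $\min_u|u+\mu_ng_t|$ arbitrarily small with arbitrarily high probability. Thus $\rho_n(t)=o_p(1)$.

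*Step 2: integration.* Let $w(t)=\{t(1-t)\}^{1/q}$ and $d\nu'=w\,d\nu$. The measure $\nu'$ is finite by (3). By (1), $\|g_t-t\|_q\le\sqrt2\,w(t)$.

Regard $(g_t-t)/w(t)$ as a map $f$ from the sample space into $L^2(\nu')$. Minkowski's inequality in $L^{q/2}(P)$ gives $\|f\|_q^2\le2\nu'(0,1)$; for $q=\infty$ this bound is immediate. Lemma 2 and (7) yield

$$
\int(\rho_n/w)^2\,d\nu'\le|\mu_nf|^2=O_p(1).
$$

For every $\ell>0$,

$$
\int|\rho_n|\,d\nu\le\int\min(|\rho_n|/w,\ell)\,d\nu'+\ell^{-1}\int(\rho_n/w)^2\,d\nu'.
$$

The first term tends to zero in mean, by Step 1 and bounded convergence. Letting $\ell$ grow gives $\int|\rho_n|\,d\nu=o_p(1)$.

*Step 3: the statistic.* Condition (3) implies $\int t(1-t)\,d\nu<\infty$. Hence $\varphi$ is integrable, and

$$
\varphi(u)=\int_0^1\varphi(t)\,dt+\int\{t-1(u<t)\}\,d\varphi(t).
$$

Since $C$ is Lipschitz, Fubini's theorem gives

$$
T_\varphi=p\int_0^1\varphi(t)\,dt+\int\{tp-C(t)\}\,d\varphi(t),
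$$

and the same holds with hats. By (3) and the bound on $\|g_t-t\|_q$, the integral defining $\psi_\varphi$ converges absolutely and $\|\psi_\varphi\|_q<\infty$. The convergence holds everywhere if $q=\infty$. Otherwise it holds outside a $P$-null set, and so almost surely at all sample points of positive weight. Subtraction now gives

$$
a_n(\hat T_\varphi-T_\varphi)-\mu_n\psi_\varphi=-\int\rho_n\,d\varphi=o_p(1).
$$

Under (CLT), normality is immediate for $q=\infty$. For finite $q$ it follows from the observation at the end of Section 3.1. ∎

### A.4. Proof of Theorem 3

Write $D=\hat P-P$ and $D^2h=\iint h(z,z')\,dD(z)\,dD(z')$. Define $P^2h$ and $\hat P^2h$ in the same way. For bounded $h$,

$$
\hat P^2h-P^2h=D\tilde h+D^2h,\qquad \tilde h(z)=E\{h(z,Z)+h(Z,z)\}. \tag{8}
$$

*Step 1: a partition.* Let $m=\lceil a_n^2\rceil$. Partition the line into the singletons $\{F^{-1}(j/m)\}$, $1\le j<m$, and the remaining open intervals. There are fewer than $2m$ cells, and each open cell $I$ has $P(X\in I)\le1/m$. Apply Lemma 2 to the vector of indicators of the open cells, whose norm is at most one. Summing over open cells gives

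$$
\eta_n:=\sum_I\{(\hat P+P)(X\in I)\}^2\le\frac8m+2\sum_I\{D(X\in I)\}^2=O_p(a_n^{-2}).
$$

*Step 2: a dyadic representation.* Number the cells from left to right by integers in $\{0,\dots,2^J-1\}$, where $J=\lceil\log_2(2m)\rceil$. Consider the dyadic blocks of at least two integers. Let $u(x)$ and $v(x)$ be vectors indexed by these blocks. Their entries indicate whether the cell number of $x$ lies in the upper or the lower half of the block, respectively.

Each number lies in $J$ blocks, and two distinct numbers lie in opposite halves of exactly one block. Therefore $|u|^2,|v|^2\le J$ and

$$
1(x'<x)=\langle u(x),v(x')\rangle+e(x,x'), \tag{9}
$$

where $e\in\{0,1\}$ vanishes unless $x$ and $x'$ share an open cell.

Let $k(z,z')=\langle\alpha(z),\beta(z')\rangle$ satisfy $|k|\le1$, where $\alpha,\beta$ are nonrandom vector functions that may depend on $n$. Since $|D|\le\hat P+P$, (9) and Lemma 2 give

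$$
\begin{aligned}
|D^2\{k\,1(x'<x)\}|&\le|D(\alpha\otimes u)|\,|D(\beta\otimes v)|+\eta_n\\
&=O_p\{a_n^{-2}(1+J\|\alpha\|_\infty\|\beta\|_\infty)\}.
\end{aligned}\tag{10}
$$

*Step 3: binary outcomes.* Taking $k=1,y,y'$ in (10) gives the order $a_n^{-2}\log a_n$. The same order holds with $1(x'\le x)=1-1(x<x')$, because $D^2k=0$ for these $k$ and the two arguments can be exchanged. Now

$$
\begin{aligned}
r_K&=2P^2\{(y-y')1(x'<x)\},\\
r_S&=12\big[(1-p)P^2\{1(x'\le x)\}+pP^2\{y1(x'\le x)\}\big]-3,
\end{aligned}
$$

and $W=r_K/\{4p(1-p)\}$. The same formulas hold with hats. By (8), each double integral has estimation error $O_p(a_n^{-1})$, as does $\hat p$. Taylor expansion therefore adds only $O_p(a_n^{-2})$ to the remainder. Collecting the linear terms gives $\psi_K$, $\psi_S$ and $\psi_W$.

*Step 4: arbitrary outcomes.* Here $r_K=2P^2[\{1(y'<y)-1(y<y')\}1(x'<x)]$. Apply (9) to the two indicators involving $Y$, using a partition for $Y$. The within-cell terms contribute $O_p(a_n^{-2})$ by Step 1. The inner products take values in $\{0,1\}$ and have $\|\alpha\|_\infty\|\beta\|_\infty\le J$. So (10) gives $O_p(a_n^{-2}J^2)$. ∎

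### A.5. Proof of Theorem 1

For $p$, (2) is exact. For $r_K$, $W$ and $r_S$ it follows from Theorem 3.

For $r_Q$, take $\varphi(t)=2\cdot1(t\ge1/2)-1$. Since $F$ is continuous, $E\operatorname{sgn}(X-M_X)=0$. Hence $r_Q=p-2C(1/2)=T_\varphi$, whichever value $M_Y$ takes. Also $\psi_\varphi=\psi_Q$. By Theorem 2, it suffices to show that $\hat r_Q-\hat T_\varphi=o_p(a_n^{-1})$.

The function $g(x)=\{1-\operatorname{sgn}(x-\hat M_X)\}/2$ is a threshold function. With $\hat t=\hat Pg$, Lemma 1 gives

$$
\hat r_Q=\hat P\{(y-\hat M_Y)(1-2g)\}=\hat p-2\hat C(\hat t)-\hat M_Y(1-2\hat t).
$$

Thus $|\hat r_Q-\hat T_\varphi|\le4|\hat t-1/2|$. This bound does not require $\hat M_Y$ to converge, so it covers $p=1/2$.

For $0<t<1$, continuity of $F$ makes $g_t$ the indicator of a half-line $(-\infty,x_t]$. By Lemma 3, for each fixed $u$,

$$
a_n\{\hat F(x_{1/2+u/a_n})-1/2\}=u+\mu_ng_{1/2}+o_p(1).
$$

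Use a sufficiently wide finite grid of mesh $\delta$. With arbitrarily high probability for large $n$, it supplies points $x',x''$ with

$$
1/2-3\delta/a_n<\hat F(x')<1/2<\hat F(x'')<1/2+3\delta/a_n.
$$

Every weighted median then satisfies $x'<\hat M_X\le x''$, so $\hat F(x')\le\hat t\le\hat F(x'')$. Since $\delta$ is arbitrary, $a_n|\hat t-1/2|=o_p(1)$, which proves (2).

Linear combinations of the $\psi_\theta$ are bounded. Joint normality follows from (CLT) and the Cramér–Wold device. ∎

### A.6. Proofs of Corollaries 2 and 3

For Corollary 2, put $\bar f=f-Pf$. On the event that the sample is nonempty,

$$
\mu_nf=\frac{\sqrt n(H_n-P_N)\bar f+\sqrt nP_N\bar f}{H_n1}.
$$

In both parts, the hypothesis for $f=1$ gives $H_n1\to1$ in probability. Part (a) follows from design unbiasedness and Chebyshev's inequality. The null-set condition holds because each $Z_i$ has law $P$.

In part (b), the conditional characteristic function of the first term in the numerator, given the population, has a nonrandom limit. The second term depends only on the population and tends in law to $\mathcal N(0,\lambda\operatorname{var}_Pf)$. The two terms therefore have independent normal limits, as in Rubin-Bleuer & Schiopu Kratina (2005).

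For Corollary 3, the same conditioning argument shows that $a_n(\hat P^*-P)f$ tends in law to $\mathcal N\{0,2\sigma^2(f)\}$. So $\hat P^*$ satisfies (CLT). Applying Theorem 1 to $\hat P^*$ and to $\hat P$ gives

$$
a_n(\hat\theta^*-\hat\theta)=a_n(\hat P^*-\hat P)\psi_\theta+o_p(1).
$$

By Markov's inequality, the remainder is also conditionally negligible in probability. ∎

### A.7. Proof of Theorem 4

*The design.* Let $m=\lfloor n^{1/4}\rfloor$, $\delta=\epsilon_n/\sqrt n$, and $h_m=\sum_{k\le m}1/k=\tfrac14\log n+O(1)$. Draw $\zeta$ uniformly from $(0,1)$, independently of the population, and put

$$
b(0,x)=\sum_{k=1}^m\cos2\pi k(x-\zeta),\qquad b(1,x)=\sum_{k=1}^m\sin2\pi k(x-\zeta).
$$

Given $\zeta$ and the population, include the units independently with probabilities $\{1+\delta b(Z_i)\}/2$. These are valid because $|\delta b|\le n^{-1/4}$. Averaging over $\zeta$ shows that every inclusion probability is $1/2$, so the weights are equal.

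Since $Pb=0$, the sample size $S$ is binomial $(2n,1/2)$ and independent of $\zeta$. We may ignore the event $S=0$. Given $(S,\zeta)$, the sampled values are i.i.d. from the law $P'$ with density $1+\delta b$ relative to $P$. With $R=\hat P-P'$,

$$
(\hat P-P)f=Rf+\delta P(bf). \tag{11}
$$

*The assumptions.* The functions $e_k(y,x)=(-i)^ye^{2\pi ikx}$ are orthonormal in complex $L^2(P)$, and $b=\operatorname{Re}\sum_ke^{-2\pi ik\zeta}e_k$. Bessel's inequality gives

$$
E_\zeta\{P(bf)\}^2\le\sum_k|P(fe_k)|^2\le Pf^2. \tag{12}
$$

So $\mu_nf=\sqrt nRf+O_p(\epsilon_n)$ for $f\in L^2(P)$. Given $(S,\zeta)$, $Rf$ has mean zero and variance at most $2Pf^2/S$, which proves (B$_2$). For bounded $f$, $\operatorname{var}_{P'}f\to\operatorname{var}_Pf$ uniformly in $\zeta$, and $S/n\to1$ in probability. Lindeberg's theorem gives (CLT).

*Proof of (4).* The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_x|R(X\le x)|=O_p(n^{-1/2})$. For $0\le x\le1$, integration gives

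$$
P\{b\,1(X\le x)\}=c+\frac1{4\pi}\sum_{k=1}^m\frac{\sin2\pi k(x-\zeta)-\cos2\pi k(x-\zeta)}k,
$$

with $c$ free of $x$. This function has average $c$ and equals $c-h_m/(4\pi)$ at $x=\zeta$. Its supremum norm is therefore at least $h_m/(8\pi)$, and (11) yields (4).

*Proof of (5).* Let $h(z,z')=(y-y')\operatorname{sgn}(x-x')$ and $k(z)=P\{h(z,\cdot)b\}$. By (8) and (11), the remainder for $r_K$ is

$$
R^2h+2\delta Rk+\delta^2P(bk).
$$

Given $(S,\zeta)$, the first term is a V-statistic with a bounded degenerate kernel, so it is $O_p(1/n)$. Inequality (12) gives $E_\zeta Pk^2\le1$. Hence $Rk=O_p(n^{-1/2})$, and the second term is also $O_p(1/n)$.

For the third term, up to a constant in $x$,

$$
\int_0^1\operatorname{sgn}(x-x')b(0,x')\,dx'=\sum_{j=1}^m\frac{\sin2\pi j(x-\zeta)}{\pi j}.
$$

Orthogonality then gives

$$
P(bk)=\frac12\int_0^1\!\!\int_0^1\operatorname{sgn}(x-x')\,b(1,x)\,b(0,x')\,dx'\,dx=\frac{h_m}{4\pi}.
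$$

This proves (5) for $r_K$.

Finally, $\hat p-1/2$ and $\hat r_K$ are $O_p(n^{-1/2})$, so $\hat W=\hat r_K+O_p(1/n)$. With equal weights and no ties, the formulas in Step 3 of A.4 give

$$
\hat r_S=3-6\hat p+6\hat p^2+3\hat p\,\hat r_K+O(1/S)=\tfrac32+\tfrac32\hat r_K+O_p(1/n).
$$

At this $P$ we have $\psi_W=\psi_K$ and $\psi_S=\tfrac32\psi_K$ up to a constant. The remaining cases of (5) follow. ∎
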